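\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{charter}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\setlist[itemize]{leftmargin=*}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Corollary]{corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{On Uniqueness and Incentives in Stable Fractional Matchings:\\
A Correction and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Under cardinal utilities, a market with one stable integral matching may have many stable fractional matchings. Narang and Narahari stated that, under strict preferences, the stable fractional matching is unique exactly when the instance has the conditional mutual first preference (CMFP) property. We show that the ``only if'' direction is false, already for four men and four women who all use the utilities $3,2,1,0$. We then prove the characterization for strict instances in which every agent values a better partner at least twice as much as a worse one, and show that no factor below two suffices. The proof puts weight one half on a single cycle and needs no linear program. It follows that strict rankings are CMFP if and only if the stable fractional matching is unique for \emph{every} choice of utilities inducing them. We also give short proofs, at full strength, of their two incentive theorems: no stable mechanism is $\epsilon$-incentive compatible for $\epsilon<1/2$, and no coalition can profitably manipulate a stable mechanism at a CMFP instance. Matchings are assumed to assign every agent fully.
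\end{abstract}

\section{Introduction}
Gale and Shapley \cite{gs} proved that every two-sided market has a stable matching, and Roth \cite{roth} proved that every mechanism for selecting one can be manipulated. This makes it natural to ask when stability leaves a mechanism no choice. Narang and Narahari \cite{nn} took up these questions for fractional matchings with cardinal utilities. Their main structural result \cite[Theorem~3]{nn} is the following statement about instances with strict preferences:
\begin{equation}\label{eq:claim}
\text{the stable fractional matching is unique}\iff\text{the instance is in CMFP}.\tag{$*$}
\end{equation}
An instance is in CMFP if it can be emptied by repeatedly deleting a man and a woman who rank each other first among the agents still present.

Statement \eqref{eq:claim} is false, so we cannot prove it at its stated strength. We give a counterexample, and a short proof of \eqref{eq:claim} under a separation condition on the utilities whose constant is best possible.

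\subsection{Fractional Matchings}
In a fractional matching, each agent divides one unit of time among the agents on the other side and receives the average of the corresponding utilities. A man and a woman block the matching if both would rather spend all their time together. Stability therefore depends on the intensity of preferences: a little time with a much better partner can compensate for time with a worse one. CMFP, however, depends only on rankings. Outside CMFP, some agents can always be offered better partners, but their gains may be too small to cover the accompanying losses. This is why \eqref{eq:claim} fails.

\subsection{Our Contributions}
Call a strict instance \emph{$r$-separated} if every agent values a better partner at least $r$ times as much as a worse one. Unless we say otherwise, matchings assign every agent fully.
\begin{itemize}
\item In Section~\ref{sec:imp}, we reprove the impossibility of stable $\epsilon$-incentive compatible mechanisms for $\epsilon<1/2$ \cite[Theorem~1]{nn}. The original argument relies on a description of all stable fractional matchings of three instances. Ours applies one inequality three times.
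\item In Section~\ref{sec:cmfp}, a single induction gives uniqueness, incentive compatibility and resistance to coalitions at CMFP instances \cite[Theorem~2 and Corollary~1]{nn}.
\item In Section~\ref{sec:counter}, we give an $r$-separated counterexample to \eqref{eq:claim} for each $1<r<2$, and identify the step of the original proof that fails.
\item In Section~\ref{sec:construct}, we prove \eqref{eq:claim} for $2$-separated instances. The argument of \cite{nn} uses two envy-graphs, separate cyclic and acyclic cases, a sequence of auxiliary matchings and a linear program for their weights. Ours uses one cycle and the fixed weight $1/2$.
\end{itemize}
The only result we use without proof is the theorem of Gale and Shapley.

\subsection{Relevant Work}
Caragiannis et al.\ \cite{cfkv} studied the structure and welfare of stable fractional matchings in this model. Chen, Roy and Sorge \cite{crs} compared this notion of stability with ordinal ones and studied the complexity of optimizing over it. We are not aware of another proof of the theorems of \cite{nn}, or of an earlier counterexample to \eqref{eq:claim}.

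For strict rankings, CMFP is the sequential preference condition of Eeckhout \cite{eeckhout}, who showed that it forces a unique stable integral matching. Clark \cite{clark} studied related conditions, and Gutin, Neary and Yeo \cite{gny} characterized uniqueness in the integral setting.

Several of our ingredients are borrowed. Observation~\ref{obs:first} is the fractional form of a standard rule for shortening preference lists (see \cite{gny}). The induction in Lemma~\ref{lem:peel} is that of \cite{eeckhout,nn}; we state it under a weaker hypothesis so that it also covers manipulation. The instance and the misreport in Section~\ref{sec:imp} are modelled on those of \cite{nn}, which come from \cite{roth}. The idea of perturbing a stable integral matching is also due to \cite{nn}. Following first choices until a cycle closes is familiar from Gale's top trading cycles \cite{ss}, and half weights on cycles from Tan's stable partitions \cite{tan,crs}.

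\section{Preliminaries and Overview of Main Results}

\subsection{Definitions}
An \emph{instance} has $n$ men and $n$ women. Each agent $a$ has a utility $U_a(b)\ge0$ for each agent $b$ on the other side. The instance is \emph{strict} if no agent gives two partners the same utility. Agent $b$ is the \emph{first preference} of $a$ if $b$ is the unique maximizer of $U_a$.

A \emph{fractional matching} $x$ gives each man--woman pair a weight $x(a,b)=x(b,a)\ge0$, with total weight $1$ at every agent. It gives $a$ the utility $u_a(x)=\sum_b x(a,b)U_a(b)$. It is \emph{integral} if all weights are $0$ or $1$. We view an integral matching $\mu$ also as a set of pairs, and write $\mu(a)$ for the partner of $a$.

\begin{definition}[Stability]
A pair $(a,b)$ \emph{blocks} $x$ if $U_a(b)>u_a(x)$ and $U_b(a)>u_b(x)$. If no pair blocks $x$, then $x$ is \emph{stable}.
\end{definition}

Every instance has a stable integral matching, which can be found in polynomial time \cite{gs} (break ties arbitrarily).

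\begin{definition}[Incentive Compatibility]
A \emph{stable mechanism} maps reported utilities to a fractional matching that is stable for the reports. It is \emph{$\epsilon$-IC} if, at every instance and with the others truthful, each agent's true utility from truthful reporting is at least $1-\epsilon$ times the true utility from any other report. Incentive compatibility is the case $\epsilon=0$.
\end{definition}

\begin{definition}[CMFP]
Two agents form an \emph{MFP pair} if each is the first preference of the other. To \emph{peel} an instance, repeatedly delete an MFP pair of the remaining instance until there is none. The instance is in \emph{CMFP} if peeling deletes every agent.
\end{definition}

The order of deletion is immaterial, since MFP pairs are disjoint and remain MFP pairs when other agents leave.

\begin{definition}[Separation]
For $r>1$, a strict instance is \emph{$r$-separated} if $U_a(b)>U_a(c)$ always implies $U_a(b)\ge rU_a(c)$.
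\end{definition}

Every strict instance is $r$-separated for some $r>1$.

\subsection{Some Structural Observations}
The first observation restricts stable matchings, and the second produces them.

\begin{observation}\label{obs:first}
If $a$ is the first preference of $b$ and $x$ is stable, then $u_a(x)\ge U_a(b)$.
\end{observation}
\begin{proof}
If $x(a,b)=1$, equality holds. Otherwise $u_b(x)<U_b(a)$, and the inequality follows because $(a,b)$ does not block $x$.
\end{proof}

\begin{observation}\label{obs:mix}
Let $\mu$ be a stable integral matching of an $r$-separated instance, and let $y$ be a fractional matching blocked by no pair of $\mu$. Then $x=(1-t)\mu+ty$ is stable for $0\le t\le1-1/r$.
\end{observation}
\begin{proof}
A pair in $\mu$ has a member $a$ with $u_a(y)\ge u_a(\mu)$, and hence $u_a(x)\ge u_a(\mu)$. A pair $(a,b)$ outside $\mu$ has a member, say $a$, with $u_a(\mu)>U_a(b)$, by stability and strictness. Then $u_a(x)\ge(1-t)u_a(\mu)\ge(1-t)rU_a(b)\ge U_a(b)$.
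\end{proof}

\subsection{Overview of Main Results}
We begin with the two incentive results of \cite{nn}.

\begin{restatable}{theorem}{impossible}\label{thm:imp}
For $0\le\epsilon<1/2$, no stable mechanism is $\epsilon$-IC, even on strict instances with $n=3$.
\end{restatable}

\begin{restatable}{theorem}{cmfpic}\label{thm:cmfp}
A CMFP instance, strict or not, has a unique stable fractional matching $\mu$. If a coalition misreports to a stable mechanism at this instance, and no member is worse off than under $\mu$, then the outcome is still $\mu$. In particular, no single agent gains by misreporting.
\end{restatable}

\noindent The next two theorems show that \eqref{eq:claim} holds for all $r$-separated instances exactly when $r\ge2$.

\begin{restatable}{theorem}{counterex}\label{thm:counter}
For every $1<r<2$, there is an $r$-separated instance with $n=4$ that has no MFP pair and has a unique stable fractional matching.
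\end{restatable}

\begin{restatable}{theorem}{charac}\label{thm:main}
A $2$-separated instance has a unique stable fractional matching if and only if it is in CMFP. If it is not in CMFP, a non-integral stable matching can be found in polynomial time.
\end{restatable}

\noindent Two further statements need strictness but no separation hypothesis. The second is \cite[Corollary~2]{nn}, which was deduced there from \eqref{eq:claim} and so needs a new proof.

\begin{restatable}{corollary}{ordinalcor}\label{cor:ord}
A profile of strict rankings is in CMFP if and only if every choice of utilities inducing it has a unique stable fractional matching.
\end{restatable}

\begin{restatable}{corollary}{countcor}\label{cor:count}
A strict instance with more than one stable fractional matching has uncountably many.
\end{restatable}

\section{Results on Stability and Incentive Compatibility}

\subsection{Impossibility in General Settings}\label{sec:imp}
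We exhibit two agents whose utilities sum to at most $k+1$ in every matching, although either one can secure $k-1$ by misreporting.

\impossible*
\begin{proof}
Fix $k\ge2$. The men are $a_0,a_2,d_1$ and the women are $a_1,a_3,d_0$, with the indices of the $a_i$ read modulo $4$. Agent $a_i$ values $a_{i+1}$ at $k$, $a_{i-1}$ at $1$, and the third possible partner at $0$. Agent $d_j$ has any strict utilities with first preference $a_j$. For a matching $x$, write $p_i=x(a_i,a_{i+1})$, so that $p_{i-1}+p_i\le1$. Then
\[
u_{a_0}(x)+u_{a_1}(x)=k(p_0+p_1)+(p_3+p_0)\le k+1 .
\]
Thus, for some $j\in\{0,1\}$, truthful reporting gives $a_j$ at most $(k+1)/2$.

Let $a_j$ instead report $k^3$ for $a_{j+1}$, $k^3-1$ for $d_j$, and $0$ for $a_{j-1}$. No first preference changes. In the new outcome, Observation~\ref{obs:first}, applied to the reported utilities with $a=a_j,\ a_{j-1},\ a_{j+1}$ and $b=d_j,\ a_{j+2},\ a_j$ respectively, gives
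\[
k^3(1-p_{j-1})\ge k^3-1,\qquad kp_{j-1}+p_{j+2}\ge1,\qquad kp_{j+1}+p_j\ge1 .
\]
In turn, these give $p_{j-1}\le k^{-3}$, then $p_{j+1}\le1-p_{j+2}\le k^{-2}$, and then $p_j\ge1-k^{-1}$. The true utility of $a_j$ is now at least $k-1$. So $\epsilon$-IC requires $(k+1)/2\ge(1-\epsilon)(k-1)$, which fails for large $k$.
\end{proof}

\subsection{Incentive Compatibility under Restricted Settings}\label{sec:cmfp}
The following lemma does not assume that $x$ is stable. It can therefore be applied to the outcome of a manipulation.

\begin{lemma}\label{lem:peel}
If none of the pairs deleted by peeling blocks the fractional matching $x$, then $x$ gives weight $1$ to each of them.
\end{lemma}
\begin{proof}
Otherwise, let $(a,b)$ be the first deleted pair with $x(a,b)<1$. The earlier pairs have weight $1$, so $a$ and $b$ put all their weight on agents who were still present when $(a,b)$ was deleted. Among these, each is the first preference of the other. Hence $(a,b)$ blocks $x$.
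\end{proof}

\cmfpic*
\begin{proof}
Let $\mu$ consist of the deleted pairs. A stable matching exists, and by Lemma~\ref{lem:peel} it must be $\mu$. Now let $x$ be the outcome of the misreport, and consider blocking under the true utilities. A pair of $\mu$ that meets the coalition does not block $x$, since its coalition member is no worse off. Any other pair of $\mu$ reported truthfully, so it does not block $x$ either. Lemma~\ref{lem:peel} gives $x=\mu$.
\end{proof}

\section{Results on Instances with Unique Stable Matchings}

\subsection{Uniqueness outside CMFP}\label{sec:counter}

\counterex*
\begin{proof}
The men are $a_0,a_2,b_1,b_3$ and the women are $a_1,a_3,b_0,b_2$. With indices modulo $4$, the utilities are as follows.
\[
\begin{array}{c|cccc}
\text{utility} & 2r & 2 & 1 & 0\\ \hline
\text{partner of }a_i & a_{i+1} & b_i & b_{i+2} & a_{i-1}\\
\text{partner of }b_i & a_i & a_{i+2} & b_{i+1} & b_{i-1}
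\end{array}
\]
The instance is $r$-separated. The first preferences are $b_i\to a_i\to a_{i+1}$, so there is no MFP pair. The matching $\mu=\{(a_i,b_i):0\le i\le3\}$ is stable, because every $b_i$ has its first preference and $a_{i+1}$ values $a_i$ at $0$.

Let $x$ be any stable fractional matching, and put $p_i=x(a_i,a_{i+1})$ and $q_i=x(a_i,b_{i+2})$. Since $a_i$ is the first preference of $b_i$, Observation~\ref{obs:first} gives
\begin{equation}\label{eq:loss}
0\le u_{a_i}(x)-2=(2r-2)p_i-2p_{i-1}-q_i .
\end{equation}
Summing over $i$, we get $0\le(2r-4)\sum_ip_i-\sum_iq_i$. As $r<2$, all $p_i$ and $q_i$ vanish, and so $x=\mu$.
\end{proof}

Taking $r=3/2$ gives the utilities $3,2,1,0$.

The example also locates the error in \cite{nn}. Under $\mu$, the only envy is that of $a_i$ for $b_{i+1}$. Algorithm~2 of \cite{nn} therefore builds the four matchings in which one such $a_i$ and $b_{i+1}$ exchange partners. It then seeks a convex combination of these and $\mu$, with weight less than $1$ on $\mu$, in which no $a_i$ loses utility. The correctness argument asserts that this system is feasible by Farkas' lemma. Summing \eqref{eq:loss} shows that it is infeasible.

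\subsection{Generating Stable Non-Integral Matchings}\label{sec:construct}
By Observation~\ref{obs:mix}, it is enough to satisfy one member of each pair of a stable integral matching. In a $2$-separated instance, half of a better partner does this.

\charac*
\begin{proof}
Theorem~\ref{thm:cmfp} gives one direction. For the other, suppose that peeling leaves a nonempty set $R$ of agents, and let $\mu$ be a stable integral matching. By Lemma~\ref{lem:peel}, $\mu$ matches $R$ within itself. There is no MFP pair in $R$, so in each pair of $\mu$ inside $R$ we can choose a member $a$ whose first preference $f(a)$ in $R$ is not $\mu(a)$. Draw an arrow from this pair to the pair containing $f(a)$. Following the arrows, we reach a cycle $C$.

Remove the pairs of $C$ from $\mu$, and for the chosen member $a$ of each of them add weight $1/2$ to $(a,f(a))$. Along $C$, each pair sends one arrow and receives one, so no agent has total weight above $1$. The two sides have equal unused capacity; match it arbitrarily to obtain a fractional matching $y$.

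The pairs of $\mu$ outside $C$ keep weight $1$, and the chosen member $a$ of a pair in $C$ has
\[
u_a(y)\ge\tfrac12U_a(f(a))\ge U_a(\mu(a)).
\]
So no pair of $\mu$ blocks $y$, and $(\mu+y)/2$ is stable by Observation~\ref{obs:mix}. It is not integral, since its weight on such a pair $(a,f(a))$ lies in $[1/4,1/2]$. Every step takes polynomial time.
\end{proof}

\ordinalcor*
\begin{proof}
If the profile is in CMFP, apply Theorem~\ref{thm:cmfp}. If it is not, give every agent utility $2^{n-\ell}$ for the partner ranked $\ell$th, and apply Theorem~\ref{thm:main}.
\end{proof}

\countcor*
\begin{proof}
Let $\mu$ be a stable integral matching and let $y\ne\mu$ be stable. The instance is $r$-separated for some $r>1$, so Observation~\ref{obs:mix} gives a nondegenerate segment of stable matchings.
\end{proof}

\subsection{The Case of Incomplete Matchings}
We have required total weight exactly $1$ at each agent, following the convention of \cite{cfkv}. The definition in \cite{nn} allows total weight at most $1$, although the analysis there takes stable matchings to leave nobody unmatched. Some such convention is needed for Theorem~\ref{thm:cmfp}: if $n=1$ and one of the two utilities is $0$, then every weight in $[0,1]$ is stable.

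Our two negative results do not depend on the convention. Observation~\ref{obs:first} holds for incomplete matchings when $n\ge2$, because a first preference then has positive utility. The proof of Theorem~\ref{thm:imp} is unchanged. In Theorem~\ref{thm:counter}, the equality in \eqref{eq:loss} becomes ``$\le$''. All $p_i$ and $q_i$ still vanish, and $u_{a_i}(x)\ge2$ then forces $x(a_i,b_i)=1$. Thus \eqref{eq:claim} is false under either definition.

\section{Conclusions and Future Work}
CMFP characterizes uniqueness of the stable fractional matching among $2$-separated instances, and the factor $2$ cannot be lowered. For general strict instances, no condition on rankings alone can replace it. Indeed, the table in Section~\ref{sec:counter} induces the same rankings for $r=3/2$ and $r=2$, yet it has one stable fractional matching in the first case and uncountably many in the second. Since Algorithm~2 of \cite{nn} does not settle the matter, it would be interesting to know whether uniqueness can be decided in polynomial time for arbitrary strict utilities.

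\end{document}
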